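\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R_B}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact Identification Conditions for Action-Conditioned\\ Joint-Embedding World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A world model that predicts embeddings can support control only if its encoder retains the state of the environment. Kaplowitz, Obahor and Schroeder de Witt proved that whitened squared-error prediction recovers a Gaussian state up to an orthogonal map when the action-dependent transition matrices satisfy a spectral gap. We replace the gap by a necessary and sufficient condition. Among all products of the transition matrices and their transposes, consider those of norm below one. The state is identifiable exactly when their ranges span the state space. Whenever this holds, whitened squared-error prediction recovers the state, provided that coordinates are learned one at a time. We also find the exact threshold for the original objective. Under nondegenerate noise, we obtain an $m^{-1/2}$ total-variation rate when the encoder and the transition law are learned from the same $m$ samples.
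\end{abstract}

\section{Introduction}

Model-based reinforcement learning improves a policy inside a learned simulator. A joint-embedding predictive architecture (JEPA) builds this simulator by predicting the embedding of the next observation. Because the encoder chooses its own targets, it may keep several functions of a slowly changing variable and discard a faster variable altogether.

In the main theorem of their MA-JEPA paper, \citet{kaplowitz} exclude this failure in a Gaussian world where joint action $a$ acts through a matrix $B_a$. They assume that
\[
\kappa_B=\lambda_{\min}\bigl(\E[B_AB_A^\top]\bigr)-\E\|B_A\|^4>0 .
\]
This assumption fails when state variables change at sufficiently different speeds. Multi-agent systems raise a further difficulty. If every joint action leaves some agent's state untouched, as when agents take turns, then every $B_a$ has norm one. In that case $\kappa_B\le0$, and the transition has no density, so arguments based on likelihoods do not apply either.

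We determine exactly when the state can be recovered in this model, and we recover it in all such cases. Theorems~\ref{thm:exact} and~\ref{thm:recovery} together are the main result. The contributions are the following.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item A characterization of the identifiable directions for arbitrary transition matrices, which may be singular, noncommuting or partly noiseless (Theorem~\ref{thm:exact}).
\item The exact threshold for the original objective, which shows that this objective fails on some identifiable models (Theorem~\ref{thm:threshold}).
\item A sequential form of the whitened squared-error loss that succeeds on every identifiable model, under the same assumption on the encoder class (Theorem~\ref{thm:recovery}).
\item A finite-sample guarantee that includes the error of learning the encoder (Theorem~\ref{thm:sample}), and a lower bound showing that its noise assumption cannot be dropped (Proposition~\ref{prop:lower}).
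\end{enumerate}

\section{Preliminaries}

\subsection{Action-Conditioned Gaussian Worlds}

We use the model of \citet{kaplowitz}. The state is $z\sim\mathcal N(0,I_n)$. The joint action $A$ is independent of $z$ and takes each value in a finite set $\mathcal A$ with positive probability. The next state satisfies
\begin{equation}\label{eq:model}
z'\mid z,A=a\ \sim\ \mathcal N(B_az,\,I_n-B_aB_a^\top),\qquad \|B_a\|\le1 .
\end{equation}
The learner sees $(x,A,x')=(g(z),A,g(z'))$, where $g$ is an unknown Borel injection into a standard Borel space. We therefore identify functions of $x$ with functions of $z$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix or operator, and the $L_2$ norm of a scalar function. We write $P_U$ for the orthogonal projection onto $U$, and $\Sigma_B=\E[B_AB_A^\top]$.

Each action $a$ gives two \emph{letters}. The forward letter draws $x'$ given $(x,a)$ and has matrix $B_a$. The backward letter draws $x$ given $(x',a)$ and has matrix $B_a^\top$. A \emph{word} $w=(\ell_1,\dots,\ell_L)$ performs such steps in sequence. Its initial and final states follow \eqref{eq:model} with the matrix $B_w=B_{\ell_L}\cdots B_{\ell_1}$. We write $\E_w$ for expectation over the corresponding observations $(x,x')$, whose law is determined by the law of $(x,A,x')$. A word is \emph{strict} if $\|B_w\|<1$.

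\subsection{Joint-Embedding Prediction}

Let $\mathcal F$ be a class of square-integrable encoders with values in $\R^n$. As in \citet{kaplowitz}, some $f_0\in\mathcal F$ is assumed to satisfy $f_0(g(z))=Q_0z$ with $Q_0$ orthogonal. This assumption already forces $g$ to be injective. For $h=f\circ g$, their objective is
\begin{equation}\label{eq:joint}
\mathcal L(h,J)=\E\|h(z')-J(h(z),A)\|^2\quad\text{subject to}\quad \E h(z)=0,\quad \operatorname{Cov}h(z)=I_n .
\end{equation}
When $\kappa_B>0$, they show that the minimum is $\mathcal L^\star=n-\tr\Sigma_B$ and that every minimizer has $h(z)=Qz$ with $Q$ orthogonal. The embedding $y=h(z)$ then has transition law
\begin{equation}\label{eq:law}
P(\cdot\mid y,a)=\mathcal N(QB_aQ^\top y,\ I_n-QB_aB_a^\top Q^\top).
\end{equation}
Their estimator is $\widehat P_m(\cdot\mid y,a)=\mathcal N(\widehat C_ay,\widehat V_a)$. Here $\widehat C_a$ and $\widehat V_a$ average $y'y^\top$ and $(y'-\widehat C_ay)(y'-\widehat C_ay)^\top$ over the samples with action $a$. They prove that it is consistent when an exact encoder $Qz$ is supplied in advance.

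We use the following standard facts \citep[Chapters 2--4]{janson}. Gaussian $L_2$ is the orthogonal sum of the Hermite spaces of degrees $d\ge0$. The degree-$d$ space is isometric to the symmetric $d$-tensors over $\R^n$. For a pair $(z,z')$ with matrix $B$, the operator $T_Bv=\E[v(z')\mid z]$ preserves degrees, and on degree $d$
\begin{equation}\label{eq:tensor}
T_B=(B^\top)^{\otimes d},\qquad T_B^*T_B=(BB^\top)^{\otimes d}.
\end{equation}
In particular, $\E[\,\cdot\mid P_Uz]$ acts as $P_U^{\otimes d}$. We abbreviate $T_{B_w}$ to $T_w$. Every predictor of $v(z')$ from $z$ has squared error at least $\|v\|^2-\|T_Bv\|^2$. Finally, $W(h)=\min_M\E\|h(z)-Mz\|^2$ measures the nonlinearity of a scalar or vector function $h$.

\section{Related Work}

\subsection{Identification in Joint-Embedding Models}

\citet{klindt} introduced the Hermite analysis of JEPA identification for isotropic dynamics. \citet{zhang} treat additive actions, and \citet{kaplowitz} treat action-dependent matrices. Both assume a spectral gap.

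Two recent papers avoid a gap by other means. \citet{wang} study one diagonal transition with distinct correlations in $(0,1)$. They find the whitening threshold $\rho_{\max}^2<\rho_{\min}$, which Theorem~\ref{thm:threshold} extends to arbitrary families of matrices. They also identify the state for every such spectrum if the encoder preserves information and consecutive embeddings are jointly Gaussian. Their argument, that an eigenfunction is a polynomial and a polynomial with a Gaussian law is affine, is the one we use for the positive half of Theorem~\ref{thm:exact}. \citet{mikulasch} obtain affine recovery by matching distributions and maximizing mutual information, and they allow nonlinear dynamics and nuisance variables.

Those two papers give sufficient conditions and require nondegenerate noise. Our condition is necessary as well as sufficient, and it covers every model of the form \eqref{eq:model}. Our recovery procedure imposes neither Gaussianity nor injectivity on the encoder, and it has no entropy term.

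\subsection{Sequential Feature Learning}

Removing functions of previously learned features is an established idea. \citet{sprekeler} project out nonlinear expansions of slow features to separate independent sources. \citet{blau} require each new coordinate to have zero conditional mean given the earlier ones, and we adopt their constraint. With noncommuting actions this constraint alone gives nonlinear features (Section~\ref{sec:examples}). We combine it with a Krylov-type step that closes the learned span under forward and backward prediction. Our bound on word length uses the span-stabilization argument from automata theory \citep{tzeng}.

\section{Theoretical Results}

This section describes what the data determine and what objective \eqref{eq:joint} recovers. All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Identifiable directions.}
Call two $n$-dimensional models $(g,B)$ and $(\tilde g,\tilde B)$ \emph{equivalent} if they give the same law of $(x,A,x')$. A direction $u\in\R^n$ is \emph{identifiable} if, for every equivalent model, $u^\top z$ is almost surely a linear function of $\tilde z=\tilde g^{-1}(x)$. The state is identifiable if all directions are, which means that $\tilde z$ is always an orthogonal image of $z$. Define
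\[
\cR=\sum_{w\ \mathrm{strict}}\operatorname{range}(B_w).
\]

\begin{theorem}[Exact identification condition]\label{thm:exact}
The set of identifiable directions is $\cR$. In particular, the state is identifiable if and only if $\cR=\R^n$. The ranges of the strict words of length at most $n^3$ already span $\cR$. Whether $\cR=\R^n$ can be decided from the matrices with a number of arithmetic operations polynomial in $n$ and $|\mathcal A|$.
\end{theorem}

When $\cR\ne\R^n$, the proof constructs a nonlinear change of state coordinates that preserves every transition law. No objective can then distinguish the two coordinate systems from data.

\paragraph{The limit of the original objective.}
Define
\[
\beta=\max\bigl\{\E\|B_A^\top XB_A\|_F^2:\ X=X^\top,\ \|X\|_F=1\bigr\},\qquad
\Delta_B=\lambda_{\min}(\Sigma_B)-\beta .
\]
Since $\beta\le\E\|B_A\|^4$, we have $\Delta_B\ge\kappa_B$.

\begin{theorem}[Exact threshold]\label{thm:threshold}
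Every admissible pair in \eqref{eq:joint} satisfies $\mathcal L(h,J)\ge\mathcal L^\star+\Delta_BW(h)$. If $\Delta_B>0$, then
\[
\min_{Q\ \mathrm{orthogonal}}\E\|h(z)-Qz\|^2\le 2\bigl(\mathcal L(h,J)-\mathcal L^\star\bigr)/\Delta_B .
\]
For every model there are admissible measurable pairs with $\mathcal L\to\mathcal L^\star+\Delta_B$ and $W\to1$. Over all measurable pairs, every minimizing sequence approaches the orthogonal encoders if and only if $\Delta_B>0$. If $\Delta_B<0$, every minimizing sequence has $\liminf W\ge1$.
\end{theorem}

Thus the best possible constant in the argument of \citet{kaplowitz} is $\Delta_B$. To reach the remaining identifiable models, the training procedure has to change.

\section{Method}

\subsection{Learning One Coordinate at a Time}

Let $\cV=\{u^\top f:u\in\R^n,\ f\in\mathcal F\}$ be the scalar readouts of the encoder class. This set contains every linear function of $z$. Fix a finitely supported distribution $\pi$ on words. The \emph{one-step} choice takes $\pi$ to be the law of $A$ on forward letters.

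Start with an empty list $y$ of features. While $y=(y_1,\dots,y_j)$ has $j<n$, append one feature as follows.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Propagation.} For every letter $\ell$ and $i\le j$, minimize $\E_\ell(y_i(x')-r(x))^2$ over $r\in\cV$. If some solution lies outside the span of $y$, orthonormalize one such solution against $y$ and append it.
\item \emph{Seeding.} Otherwise, append the function $v$ from a solution of
\begin{equation}\label{eq:seed}
\min_{v,\,J_w\in\cV}\ \sum_w\pi(w)\,\E_w\bigl(v(x')-J_w(x)\bigr)^2
\quad\text{subject to}\quad \E[v(x)\mid y(x)]=0,\quad \E v(x)^2=1 .
\end{equation}
\end{enumerate}
For the one-step choice, \eqref{eq:seed} is the loss of one output coordinate in \eqref{eq:joint}, with centering taken conditionally on the earlier coordinates. The role of $\kappa_B$ is now played by
\[
\gamma_\pi=\lambda_{\min}\Bigl(\sum_w\pi(w)\,(1-\|B_w\|^2)\,B_wB_w^\top\Bigr),
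\]
which is never negative.

\begin{theorem}[Recovery without a spectral gap]\label{thm:recovery}
If $\gamma_\pi>0$, all the minima above are attained. For every choice of minimizers, the output is $y=Qz$ almost surely for some orthogonal $Q$, and its transition law is \eqref{eq:law}. Moreover:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If $\pi$ gives positive weight to every word of length between $1$ and $n^3$, then $\gamma_\pi>0$ if and only if the state is identifiable.
\item For the one-step choice, $\gamma_\pi\ge\kappa_B$. In addition, $\gamma_\pi>0$ whenever some $B_a$ is invertible with $\|B_a\|<1$, and hence for Lebesgue-almost every family $(B_a)$.
\end{enumerate}
\end{theorem}

The consistency proof of \citet{kaplowitz} for $\widehat P_m$ uses only that the encoder is $Qz$. Both state recovery and transition consistency therefore extend from $\kappa_B>0$ to every identifiable model.

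\subsection{Learning the Encoder and Transitions from One Sample}

Suppose that $\|B_a\|\le\rho<1$ and $\Pr(A=a)\ge p>0$ for all $a$, and that $\Sigma_B\succeq\mu I_n$ with $\mu>0$. No gap between $\mu$ and $\rho$ is required. Choose an integer $k\ge1$ and a threshold $\tau$ with
\begin{equation}\label{eq:tuning}
\rho^{2k}\le\mu,\qquad 0<\tau\le\frac{(1-\rho^2)^2\mu}{8\sqrt n}.
\end{equation}
Given $m$ independent triples, run the one-step procedure with empirical means $\Eh$ in place of expectations. Backward letters use the same triples with $x$ and $x'$ exchanged, and orthonormality refers to the sampled values of $x$. We make two changes. Propagation appends a regression function only if its empirical $L_2$ distance from the span of $y$ exceeds $\tau$. Seeding minimizes
\begin{equation}\label{eq:empseed}
\Eh\bigl(v(x')-J_A(x)\bigr)^2+2\sum_{|\alpha|\le k}\bigl(\Eh[vH_\alpha(y)]\bigr)^2
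\quad\text{subject to}\quad \Eh[vy]=0,\quad \Eh v^2=1 .
\end{equation}
Here $H_\alpha$ are the orthonormal Hermite polynomials in $j$ variables, including $H_0=1$.

Let $\eps_m$ be the supremum of $\bigl|(\Eh-\E)[\mathbf 1_{A=a}\,v_1(\xi_1)\cdots v_d(\xi_d)]\bigr|$ over actions $a$, orders $0\le d\le k+1$, unit-norm $v_i\in\cV$, and arguments $\xi_i\in\{x,x'\}$.

\begin{theorem}[Joint estimation]\label{thm:sample}
Assume that $\|v\|_{L_q}\le\sigma\sqrt q\,\|v\|$ for all $v\in\cV$ and $q\ge2$. There are $c,C>0$, depending only on $(n,\rho,\mu,p,k,\tau,\sigma)$, with the following property. Let $\eps\in(0,c]$ bound both $\eps_m$ and the suboptimality of each minimization. Then, for some orthogonal $Q$, the learned encoder $\hat h$ and the estimator $\widehat P_m$ computed from the same sample satisfy
\[
\E\|\hat h(z)-Qz\|^2\le C\eps,\qquad
\operatorname{TV}\bigl(\widehat P_m(\cdot\mid y,a),P(\cdot\mid y,a)\bigr)\le C\eps\,(1+\|y\|)
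\]
for all $y\in\R^n$ and $a\in\mathcal A$. If $\mathcal F$ is finite, $0<\delta<1$, $t=\log(e|\mathcal F|/\delta)$ and $m\ge t^{k+2}$, then $\eps_m\le C\sqrt{t/m}$ with probability at least $1-\delta$.
\end{theorem}

For finite classes, the transition error thus has the order $m^{-1/2}$ that it would have with a known encoder. Words may be treated as actions. The theorem therefore also applies to any identifiable model for which we can sample pairs from a spanning set of strict words. With one-step samples alone, no such uniform bound holds over all identifiable models.

\begin{proposition}[No uniform rate under degenerate noise]\label{prop:lower}
Let two equally likely actions have $B_1=\diag(1,\frac12,\theta)$ and $B_2=\diag(\frac12,1,\theta)$, where $\theta\in\{\frac14,\frac12\}$. Both models are identifiable. Let $x\in\R^4$, and let $\mathcal F$ consist of the two encoders $(x_1,x_2,x_3)$ and $(x_1,x_2,x_4)$. For every $m$, every $\delta>0$ and every rule for choosing $\theta$ from $m$ triples, there are $\theta$ and $g$ for which the rule errs with probability at least $\frac12-\delta$. Here $\mathcal F$ contains the true encoder and satisfies the moment assumption of Theorem~\ref{thm:sample} with a universal $\sigma$.
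\end{proposition}

\section{Examples}\label{sec:examples}

\paragraph{Unequal speeds.}
For the single matrix $B=\diag(0.9,0.5)$, we have $\Delta_B=0.25-0.9^4<0$, so objective \eqref{eq:joint} fails. The one-step sequential procedure recovers the state.

\paragraph{Agents that take turns.}
Let one of $n\ge2$ agents be chosen uniformly, with $B_i=I_n-(1-\rho_i)e_ie_i^\top$ and $0<\rho_i<1$. Then $\kappa_B<0$, and no single action is strict. One full round is strict and invertible, so Theorem~\ref{thm:recovery} applies with $\pi$ concentrated on that word. If all $\rho_i$ equal $\rho$, then $\Delta_B=\rho^2(1-\rho^2)/n>0$, and the original objective succeeds as well.

\paragraph{Predictable but not identifiable.}
Let $B_1=\diag(1,\frac12)$ and $B_2=\diag(\frac12,0)$. Then $\Sigma_B\succ0$, and the second action adds noise in every direction. Yet every strict word contains $B_2$, so $\cR=\R e_1$. Indeed, reversing the sign of $z_2$ whenever $|z_1|>1$ preserves both transition laws.

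\paragraph{Removing propagation.}
Let two equally likely actions have $B_\pm=0.9\,u_\pm u_\pm^\top$, where $u_\pm=(2,\pm1)/\sqrt5$. The first seed is $\pm z_1$. Both $z_2$ and $z_1z_2$ have unit variance and zero mean given $z_1$. Their predictable variances are $0.9^2/5=0.162$ and $8\cdot0.9^4/25\approx0.210$, so a second seed would be nonlinear. Propagation obtains $z_2$ from the predictions of $z_1$.

\section{Conclusion and Future Work}

In the action-conditioned Gaussian model, the state is identifiable exactly when the ranges of the strict words span it. Sequential whitened prediction recovers the state throughout this class, whereas the original objective recovers it stably exactly when $\Delta_B>0$.

Several limitations remain. The guarantees assume global or nearly global optimization, and actions that are independent of the state. The constants in Theorem~\ref{thm:sample} are not optimized and can grow rapidly with $n$. The converse in Theorem~\ref{thm:exact} uses discontinuous observation maps, which the model permits. Finding the corresponding criterion for smooth observation maps, and extending the procedure to state-dependent policies, are natural next steps.

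\appendix
\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Exact Identification Condition}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\mathcal M$ consist of $I_n$ and all matrices $B_w$. It is closed under products and transposition. Hence the orthogonal complement of an $\mathcal M$-invariant subspace is invariant. A product with a strict factor is strict, so $\cR$ is invariant. For $X\in\mathcal M$, put
\[
U_X=\ker(I_n-X^\top X)=\{u:\|Xu\|=\|u\|\}.
\]
Then $X$ is strict exactly when $U_X=0$. Also, $X$ maps $U_X$ isometrically onto $U_{X^\top}$, and
\begin{equation}\label{eq:UXY}
U_{XY}=\{u\in U_Y:Yu\in U_X\}.
\end{equation}

\emph{Directions in $\cR$ are identifiable.}
Fix an equivalent model and a strict word $w$. The operator $T_w^*T_w$ on functions of $x$ is the same in both models. By \eqref{eq:tensor}, its norm on centered functions equals both $\|B_w\|^2$ and $\|\tilde B_w\|^2$. Thus $\|\tilde B_w\|<1$.

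Let $u$ be a unit eigenvector of $B_wB_w^\top$ with eigenvalue $s>0$. Then $u^\top z$ is an eigenfunction of $T_w^*T_w$ with eigenvalue $s$. On Hermite degree $d$ in $\tilde z$, the operator has norm at most $\|\tilde B_w\|^{2d}$, which is below $s$ for large $d$. Hence $u^\top z=q(\tilde z)$ for a polynomial $q$.

If $q$ had degree at least two, then $q(\tilde z)^2\ge c\|\tilde z\|^4$ for some $c>0$ on an open cone outside a ball. This would give $\E e^{q(\tilde z)^2/4}=\infty$, which is false for a standard normal variable. So $q$ is affine, and it is linear because it has mean zero. Such vectors $u$ span $\cR$.

\emph{A block decomposition outside $\cR$.}
Let $u\notin\cR$. Write $\cR^\perp$ as an orthogonal sum of irreducible invariant subspaces, and choose one of them, $\cE$, with $P_\cE u\ne0$. The projection $P_\cE$ commutes with $\mathcal M$. Call $X\in\mathcal M$ \emph{active} if $X\cE\ne0$. The identity is active, and $X$ is active exactly when $X^\top$ is. A strict $X$ is not active, since $X\cE\subseteq\cE\cap\cR=0$. Therefore
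\[
r=\min\{\dim U_X:X\text{ active}\}\ge1 .
\]
Call an active matrix \emph{minimal} if it attains $r$. For a subspace $U$, let $\cE(U)$ be the sum of the spaces $Y^\top\cE$ over minimal $Y$ with $U_Y=U$. We claim that for all $X\in\mathcal M$,
\begin{equation}\label{eq:claim}
X\cE(U)\not\perp\cE(U')\quad\Longrightarrow\quad X\text{ maps }U\text{ isometrically onto }U'.
\end{equation}
Indeed, the hypothesis gives minimal $Y,Z$ with $U_Y=U$ and $U_Z=U'$ such that $ZXY^\top$ is active. The space $U_{ZXY^\top}$ has dimension at least $r$ and lies in $U_{Y^\top}$, which has dimension $r$. So the two are equal. Since $Y^\top U_{Y^\top}=U$, equation \eqref{eq:UXY} shows that $X$ is isometric on $U$ and that $XU\subseteq U'$. The dimensions agree, which proves \eqref{eq:claim}.

Taking $X=I_n$ shows that the spaces $\cE(U)$ are mutually orthogonal. List the nonzero ones as $\cE_i=\cE(U_i)$ for $1\le i\le N$, with projections $P_i$. If $Y$ is minimal and $X\in\mathcal M$, then $\dim U_{YX^\top}=\dim U_{XY^\top}\le r$. So $YX^\top$ is either minimal or not active, and in both cases $XY^\top\cE\subseteq\bigoplus_i\cE_i$. This sum is thus invariant and nonzero. By irreducibility, it equals $\cE$.

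\emph{A nonlinear symmetry.}
For $s\in\{\pm1\}^N$, let $D_s=P_{\cE^\perp}+\sum_is_iP_i$, an orthogonal involution. We check that it preserves each $U_i$. Write $U_i=U_Y$ with $Y$ minimal. Since $P_\cE$ commutes with $Y^\top Y$, we have $U_i=(U_i\cap\cE)\oplus(U_i\cap\cE^\perp)$. Every $v\in U_i\cap\cE$ satisfies $v=Y^\top(Yv)\in\cE_i$. So $D_s$ acts by a sign on each of the two summands.

Define $s_i(z)=1$ if $\|P_{U_i}z\|\le1$, and $s_i(z)=-1$ otherwise. Put
\[
\phi(z)=D_{s(z)}z .
\]
Every $D_t$ satisfies $s(D_tz)=s(z)$, so $\phi$ is a Borel involution.

Fix an action $a$, and suppose that $P_jB_aP_i\ne0$. By \eqref{eq:claim}, $B_a$ maps $U_i$ isometrically onto $U_j$. For a unit vector $v\in U_i$, the standard normal variables $v^\top z$ and $(B_av)^\top z'$ have covariance $\|B_av\|^2=1$, so they coincide. Hence $s_j(z')=s_i(z)$ almost surely.

Consequently, if the event $\{s(z)=t,\ s(z')=t'\}$ has positive probability, then $D_{t'}B_aD_t=B_a$. The linear map $(z,z')\mapsto(D_tz,D_{t'}z')$ then preserves the joint Gaussian law, and it maps this event onto itself. Summing over $(t,t')$ shows that $(\phi(z),\phi(z'))$ has the law of $(z,z')$ under every action.

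The model $(g\circ\phi,B)$ is therefore equivalent to $(g,B)$, and $z=\phi(\tilde z)$. Near the origin, $u^\top\phi(\tilde z)=u^\top\tilde z$. On the nonempty open set where all $\|P_{U_i}\tilde z\|>1$, it equals $(u-2P_\cE u)^\top\tilde z$. Since $P_\cE u\ne0$, the direction $u$ is not identifiable.

\emph{Word length.}
It suffices to find, for each nonzero $v\in\cR$, a strict word $w$ of length at most $n^3$ with $B_wv\ne0$. The transposed word is then strict, has the same length, and has a range that is not orthogonal to $v$.

Start with $Y=I_n$. Suppose that $Yv\ne0$ and that $U_Y$ contains a vector $u\ne0$. Since $Yv\in\cR$, some strict word does not annihilate $Yv$. That word shortens $Yu$. Cutting it at the first letter $\ell$ that does so gives $X\in\mathcal M$ with
\begin{equation}\label{eq:progress}
(I_n-B_\ell^\top B_\ell)XYu\ne0,\qquad B_\ell XYv\ne0 .
\end{equation}
Equivalently, the linear map $(I_n-B_\ell^\top B_\ell)\otimes B_\ell$ does not vanish at $XYu\otimes XYv$.

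Consider the span of these tensors over words $X$ of length at most $L$, including the empty word. It has dimension one at $L=0$ and at most $n^2$ always. Once it fails to grow, it is invariant under every letter and never grows again. So \eqref{eq:progress} holds for some $X$ of length at most $n^2-1$. Replace $Y$ by $B_\ell XY$. This keeps $Yv\ne0$ and, by \eqref{eq:UXY}, replaces $U_Y$ by a subspace that omits $u$. After at most $n$ rounds, $Y$ is strict and has length at most $n^3$.

\emph{Deciding the condition.}
Each round can be carried out by breadth-first search, keeping at most $n^2$ independent tensors and testing every letter on them. Apply the rounds to any $v\ne0$ orthogonal to the ranges found so far. Either a round fails, which proves $v\notin\cR$, or the span of the ranges grows. At most $n$ repetitions are needed.
\end{proof}

\subsection{Exact Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
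\emph{Lower bound.}
We follow \citet{kaplowitz}, with an exact estimate for the higher degrees. Put $S=B_AB_A^\top$. For $d\ge2$, we have $S^{\otimes d}\preceq S\otimes S\otimes I_n^{\otimes(d-2)}$. Fixing the last $d-2$ indices of a symmetric tensor leaves a symmetric matrix $X$, and $\langle X,(S\otimes S)X\rangle=\|B_A^\top XB_A\|_F^2$. Hence $\E[T_A^*T_A]\preceq\beta I$ on all degrees at least two, and $\beta$ is attained in degree two.

Let $M=\E[h(z)z^\top]$. By whitening, $I_n-M^\top M$ is positive semidefinite with trace $W=W(h)$. Therefore
\[
\mathcal L\ge n-\tr(M\Sigma_BM^\top)-\beta W
=\mathcal L^\star+\tr\bigl(\Sigma_B(I_n-M^\top M)\bigr)-\beta W\ge\mathcal L^\star+\Delta_BW .
\]
If $s_i\in[0,1]$ are the singular values of $M$, then $\min_Q\E\|h(z)-Qz\|^2=2\sum_i(1-s_i)$. This lies between $W=\sum_i(1-s_i^2)$ and $2W$.

\emph{Sharpness.}
Let $u_1,\dots,u_{n-1}$ be leading orthonormal eigenvectors of $\Sigma_B$. Let $q$ be a unit-norm function of Hermite degree two that attains $\beta$. Then $h^\circ=(u_1^\top z,\dots,u_{n-1}^\top z,q)$ is whitened, $W(h^\circ)=1$, and
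\[
n-\sum_i\E\|T_Ah_i^\circ\|^2=\mathcal L^\star+\Delta_B .
\]
Define $h^\delta=\delta\lfloor h^\circ/\delta\rfloor+\delta\Phi(z)$ coordinatewise, where $\Phi$ is the normal distribution function. The fractional parts of $h^\delta/\delta$ determine $z$, and $h^\delta\to h^\circ$ uniformly as $\delta\to0$. After centering and whitening, $h^\delta$ is still injective and converges to $h^\circ$ in $L_2$. By injectivity, a predictor can output $T_ah^\delta$ exactly. So $\mathcal L\to\mathcal L^\star+\Delta_B$ and $W\to1$.

If $\Delta_B\ge0$, the infimum is $\mathcal L^\star$, and a linear pair attains it. For $\Delta_B>0$, the lower bound forces $W\to0$ along minimizing sequences. For $\Delta_B=0$, the sequence just built is minimizing and has $W\to1$. For $\Delta_B<0$, the infimum is at most $\mathcal L^\star+\Delta_B$, so the lower bound forces $\liminf W\ge1$.
\end{proof}

\subsection{Recovery without a Spectral Gap}

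\begin{lemma}\label{lem:degree}
Let $B$ be a random matrix with $\|B\|\le1$, and let a fixed subspace $U\ne\R^n$ be invariant under $BB^\top$. If $\psi$ has only Hermite degrees at least two and $\E[\psi\mid P_Uz]=0$, then
\[
\E\|T_B\psi\|^2\le\|\psi\|^2\max_{u\in U^\perp,\ \|u\|=1}u^\top\E\bigl[\|B\|^2BB^\top\bigr]u .
\]
\end{lemma}

\begin{proof}
Put $S=BB^\top$ and fix $d\ge2$. Split $(\R^n)^{\otimes d}$ into the $2^d$ orthogonal tensor products of copies of $U$ and $U^\perp$. Each is invariant under $S^{\otimes d}$. By conditional centering, the degree-$d$ tensor of $\psi$ has no component in $U^{\otimes d}$. In each other product, fix one factor equal to $U^\perp$. There $S^{\otimes d}$ is at most $\|S\|^{d-1}$ times the operator that applies $S$ to this factor alone. Use $\|S\|^{d-1}\le\|B\|^2$, take expectations, and sum over products and degrees.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
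We show by induction that $y_i=q_i^\top z$ for orthonormal vectors $q_1,\dots,q_j$. Let $U$ be their span.

\emph{Propagation.}
The conditional mean $T_\ell y_i=(B_\ell^\top q_i)^\top z$ belongs to $\cV$, so it is the unique regression solution. Any appended feature is thus linear. If nothing is appended, $U$ is invariant under all $B_a$ and $B_a^\top$, and hence under every $B_wB_w^\top$.

\emph{Seeding.}
Let $\Sigma_\pi=\sum_w\pi(w)B_wB_w^\top$. Let $\lambda$ be the maximum of $u^\top\Sigma_\pi u$ over unit vectors $u\in U^\perp$. For a maximizer $u$, the pair $v=u^\top z$, $J_w=u^\top B_wz$ is feasible and has loss $1-\lambda$.

Conditional expectation given $P_Uz$ preserves degrees. So any feasible $v$ has the form $b^\top z+\psi$, where $b\in U^\perp$, $\psi$ is as in Lemma~\ref{lem:degree}, and $\|b\|^2+\|\psi\|^2=1$. The definition of $\gamma_\pi$ gives
\[
\sum_w\pi(w)\|B_w\|^2B_wB_w^\top\preceq\Sigma_\pi-\gamma_\pi I_n .
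\]
By the lemma, the loss of $v$ with any predictors is at least
\[
1-\lambda\|b\|^2-(\lambda-\gamma_\pi)\|\psi\|^2=1-\lambda+\gamma_\pi\|\psi\|^2 .
\]
Every minimizer therefore has $\psi=0$, which completes the induction. After $n$ steps $y=Qz$, and \eqref{eq:law} follows from \eqref{eq:model}.

\emph{Positivity of $\gamma_\pi$.}
The matrix defining $\gamma_\pi$ is a sum of positive semidefinite terms. Its kernel is the intersection of $\ker B_w^\top$ over the strict words with $\pi(w)>0$. So $\gamma_\pi>0$ exactly when the ranges of these words span $\R^n$. Together with Theorem~\ref{thm:exact}, this proves (a). It also proves the second claim in (b). The first follows from $\E[\|B_A\|^2B_AB_A^\top]\preceq\E\|B_A\|^4I_n$.
\end{proof}

\subsection{Joint Estimation}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Constants in $O(\cdot)$ depend only on the listed parameters, and $c$ is taken sufficiently small. Population expectations treat learned functions as fixed.

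Call a function \emph{controlled} if it is a linear combination of $O(1)$ unit-norm elements of $\cV$ with $O(1)$ coefficients. Controlled functions have $L_{2k}$ norm $O(1)$. For products of at most $k+1$ of them, empirical and population means differ by $O(\eps)$, both overall and within each action. Since $\cV$ is closed under scaling, the empirical and population squared norms of its elements agree up to a factor $1+O(\eps)$.

We prove by induction that every learned feature $y_i$ is controlled and has $W(y_i)=O(\eps)$. Suppose that this holds for $y=(y_1,\dots,y_j)$. Write $y=Mz+\nu$, with $\nu$ orthogonal to all linear functions. Since $\Eh[yy^\top]=I_j$, we have $MM^\top=I_j+O(\eps)$. Thus $Q=(MM^\top)^{-1/2}M$ has orthonormal rows, and $\bar y=Qz$ satisfies
\begin{equation}\label{eq:ind}
M=Q+O(\eps),\qquad \E\|\nu\|^2=O(\eps),\qquad \E\|y-\bar y\|^2=O(\eps).
\end{equation}
Let $U$ be the row space of $Q$, with $U=0$ when $j=0$.

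\emph{Propagation.}
Let $r$ be the regression solution for $(\ell,i)$. Comparison with the zero function bounds its empirical norm, so $r$ is controlled. Comparison with $T_\ell\bar y_i\in\cV$ then gives
\[
\|r-T_\ell y_i\|^2\le\|T_\ell(\bar y_i-y_i)\|^2+O(\eps)=O(\eps).
\]
Hence $\|r-T_\ell\bar y_i\|^2=O(\eps)$, and so $W(r)=O(\eps)$. Orthonormalization subtracts an $O(1)$ combination of the current features and divides by a number larger than $\tau$. It therefore preserves the induction hypothesis.

\emph{Approximate invariance.}
If nothing is appended, every $T_\ell\bar y_i$ lies within $\tau+O(\sqrt\eps)\le2\tau$ of the span of $\bar y$. Both off-diagonal blocks of $B_a$ with respect to $U\oplus U^\perp$ then have norm at most $2\tau\sqrt n$. The block-diagonal part $\bar B_a$ satisfies $\|\bar B_a\|\le\rho$ and $\|B_a-\bar B_a\|\le2\tau\sqrt n$. Put $K=\E[T_A^*T_A]$, and define $\bar K$ in the same way from $\bar B_A$. Telescoping the tensor powers in \eqref{eq:tensor} and using \eqref{eq:tuning} gives
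\begin{equation}\label{eq:perturb}
\|K-\bar K\|\le4\tau\sqrt n\,\sup_{d\ge1}d\rho^{2(d-1)}\le\frac{4\tau\sqrt n}{1-\rho^2}\le\eta,
\qquad \eta:=\frac{(1-\rho^2)\mu}{2}.
\end{equation}

Let $\lambda\ge\mu$ be the maximum of $u^\top\Sigma_Bu$ over unit vectors $u\in U^\perp$. Let $\Pi$ be the orthogonal projection onto polynomials in $\bar y$ of degree at most $k$. It preserves Hermite degrees. The orthogonal complement of the linear functions splits into three subspaces, each invariant under $\bar K$ and $\Pi$.
\begin{itemize}[itemsep=1pt]
\item On functions of $\bar y$ with degrees at most $k$, including constants, $\bar K-\Pi\preceq0$.
\item On functions of $\bar y$ with degrees above $k$, $\bar K\preceq\rho^{2k+2}I\preceq\rho^2\lambda I$.
\item On functions with zero mean given $\bar y$, Lemma~\ref{lem:degree} gives $\bar K\preceq\rho^2\lambda I$, because $\|\bar B_a^\top u\|\le\|B_a^\top u\|$ for $u\in U^\perp$.
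\end{itemize}
Since $\rho^2\lambda\le\lambda-2\eta$, equation \eqref{eq:perturb} yields
\begin{equation}\label{eq:gap}
\langle\psi,(K-\Pi)\psi\rangle\le(\lambda-\eta)\|\psi\|^2
\quad\text{for all $\psi$ orthogonal to the linear functions.}
\end{equation}

\emph{Seeding.}
For $|\alpha|\le k$, we have pointwise
\[
|H_\alpha(y)-H_\alpha(\bar y)|\le O(1)\,\|y-\bar y\|\,(1+\|y\|+\|\bar y\|)^{k-1}.
\]
For controlled $v$, H\"older's inequality with exponents $2$, $2k$ and $2k/(k-1)$ therefore gives $\Eh[vH_\alpha(y)]=\E[vH_\alpha(\bar y)]+O(\sqrt\eps)$. So the penalty in \eqref{eq:empseed} lies between $\|\Pi v\|^2-O(\eps)$ and $4\|\Pi v\|^2+O(\eps)$.

Take a unit vector $u\in U^\perp$ attaining $\lambda$. Project it onto the kernel of $\Eh[yz^\top]=Q+O(\eps)$ and rescale. This gives a feasible function $\tilde u^\top z$ with $\tilde u=u+O(\eps)$. With $J_a=\tilde u^\top B_az$, its objective value is $1-\lambda+O(\eps)$. The returned functions $v$ and $J_a$ thus have bounded empirical norms and are controlled. Their objective value is at least $1-\langle v,(K-\Pi)v\rangle-O(\eps)$. Hence
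\[
\langle v,(K-\Pi)v\rangle\ge\lambda-O(\eps).
\]

Write $v=b^\top z+\psi$ with $\|\psi\|^2=W(v)=:W$, so that $\|b\|^2+W=1+O(\eps)$. The constraint $\Eh[vy]=0$ gives $Mb+\E[\psi\nu]=O(\eps)$. By \eqref{eq:ind}, $\|P_Ub\|=O(\eps+\sqrt{\eps W})$. Also, $b^\top\Sigma_Bb\le\lambda\|b\|^2+O(\|P_Ub\|)$. Combining these bounds with \eqref{eq:gap} and $\Pi\succeq0$, we obtain
\[
\lambda-O(\eps)\le b^\top\Sigma_Bb+(\lambda-\eta)W\le\lambda-\eta W+O\bigl(\eps+\sqrt{\eps W}\bigr).
\]
Thus $W=O(\eps)$, which completes the induction. At $j=n$, equation \eqref{eq:ind} is the encoder bound.

\emph{Transition estimation.}
Because $T_a$ preserves degrees, the terms linear in $\nu$ vanish from the cross moment:
\[
\E[y(x')y(x)^\top\mid A=a]=MB_aM^\top+\E[(T_a\nu)\nu^\top]=QB_aQ^\top+O(\eps).
\]
Hence $\widehat C_a=QB_aQ^\top+O(\eps)$. Within each action, the empirical second moments of $y(x)$ and $y(x')$ are $I_n+O(\eps)$. Expanding the residual gives $\widehat V_a=I_n-QB_aB_a^\top Q^\top+O(\eps)$. The true covariance is at least $(1-\rho^2)I_n$. At any input $y$, the Kullback--Leibler divergence between the two Gaussian laws is therefore $O(\eps^2(1+\|y\|^2))$. Pinsker's inequality gives the total-variation bound.

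\emph{Finite classes.}
For each $f\in\mathcal F$, choose an orthonormal basis of the span of its coordinates. Up to a factor $O(1)$, $\eps_m$ is bounded by the largest deviation among $O(|\mathcal F|^{k+1})$ products $X$ of basis functions and an action indicator. By H\"older's inequality, $\|X\|_{L_q}=O(q^{(k+1)/2})$ for $q\ge2$. So there is a level $\Lambda=O((t+\log m)^{(k+1)/2})$ at which the probabilities $\Pr(|X|>\Lambda)$ sum to at most $\delta/(2m)$.

Truncation at $\Lambda$ changes no sampled value with probability at least $1-\delta/2$. By Cauchy--Schwarz, it changes each mean by $O(m^{-1/2})$. Bernstein's inequality and a union bound now give $\eps_m=O(\sqrt{t/m}+\Lambda t/m)$ with probability at least $1-\delta$. If $m\ge t^{k+2}$, then $\Lambda^2t=O(m)$, and the claim follows.
\end{proof}

\subsection{No Uniform Rate under Degenerate Noise}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
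The product $B_1B_2$ is strict and invertible, so both models are identifiable.

\emph{Construction.}
Divide $\R$ into $N$ intervals of equal Gaussian measure. Let $\alpha_1,\alpha_2,\alpha_3$ be step functions on these intervals with independent standard normal values. Put $\theta'=\frac34-\theta$ and
\[
\zeta(z)=\sqrt{\theta'}\,\bigl(\alpha_1(z_1)+\alpha_2(z_2)\bigr)+\sqrt{1-2\theta'}\,\alpha_3(z_3).
\]
Take $g(z)=(z_1,z_2,z_3,\zeta)$ if $\theta=\frac12$, and $g(z)=(z_1,z_2,\zeta,z_3)$ if $\theta=\frac14$. In both cases $g$ is injective and one member of $\mathcal F$ inverts it.

\emph{Moments.}
Let $N\to\infty$. By the law of large numbers, $\E_z\alpha_i\to0$, $\E_z\alpha_i^2\to1$ and $\E_ze^{\alpha_i^2/4}\to\sqrt2$ in probability. The variable $\E_z[z_i\alpha_i(z_i)]$ is centered, and its variance is at most $1/N$ by Cauchy--Schwarz. So the Gram matrix of $(z_1,z_2,\zeta)$ tends to $I_3$, and the sub-Gaussian norm of $\zeta$ stays below a universal constant with probability tending to one. The moment assumption thus holds with a universal $\sigma$, with probability tending to one.

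\emph{Indistinguishability.}
Fix $m$. Among the $2m$ sampled values of each state coordinate, the only ties are almost surely $z_a'=z_a$ within a triple with action $a$. With probability tending to one, distinct values lie in distinct intervals. Condition on states and actions for which this holds. The $m$ pairs $(\zeta(z),\zeta(z'))$ are then independent and standard bivariate normal with correlation $\theta'$.

Averaged over the step functions, the law of the sample therefore has the same total-variation limit for both values of $\theta$. This limit is the directly observed four-dimensional model with matrices $\diag(1,\frac12,\frac12,\frac14)$ and $\diag(\frac12,1,\frac12,\frac14)$. The two averaged error probabilities of any rule sum to $1-o(1)$. Discarding the step functions that violate the moment assumption changes them by $o(1)$. For large $N$, some remaining choice of $\theta$ and $g$ has error probability at least $\frac12-\delta$.
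\end{proof}

\end{document}
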